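# Adversarial Partial Monitoring with Corruptions: A Classification of All Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning against two opponents. An oblivious adversary fixes the outcomes, and an attacker who sees each action may forge the resulting feedback in at most $\Phi$ of the $T$ rounds. We treat every finite partial monitoring game under any fixed restriction on the possible forgeries, including one-sided attacks, erasures and tamper-proof actions. The horizon is known, and constants depend on the game. First, for a known budget, we determine the minimax expected regret up to a constant factor for all $\Phi\le T$. The four classical classes of games split into exactly twelve. Second, we show that a learner who does not know the budget can have sublinear regret against every sublinear budget if and only if the game satisfies a one-sided observability condition. Third, we characterize the games in which one algorithm is minimax optimal, up to a constant, for all budgets at once. All upper bounds come from tunings of a single algorithm, `PairRb`.

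## 1 Introduction

Yang, Hajiesmaili, Talebi, Lui and Wong [1] introduced adversarial bandits with a *targeted* attacker, who alters the feedback after seeing the chosen arm. Their algorithm `ExpRb` has regret $O(\sqrt{KT\log K}+K\Phi\log T)$ with $K$ arms when it is told the budget $\Phi$. They also showed that algorithms with $O(\sqrt T)$ uncorrupted regret are vulnerable to sublinear budgets, and asked whether sublinear regret requires knowing the budget.

The applications behind this model differ in what the learner sees and in what the attacker can do. A retailer sees sales but not unmet demand. Flooding a network path can make it look worse but not better, while fake clicks can only make an advertisement look better. Some systems can also buy a costly measurement that cannot be forged. These details change both the cost of an attack and the answer to the question of [1].

Without an attacker, the effect of the feedback structure is understood. Every finite *partial monitoring* game has minimax regret $0$, $\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ [3, 4]. This paper proves the corresponding theorem under targeted corruptions. Table 1 places it among earlier results, which are discussed in §A.

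Table 1: Earlier results and this work

| Reference | Feedback | Environment | Attacker |
|---|---|---|---|
| [3, 4] | any finite game | adversarial | none |
| [15] | any finite game | stochastic or adversarial | acts before the learner |
| [11, 12] | bandit, linear bandit | stochastic | targeted |
| [1, 8] | bandit | adversarial | targeted |
| [9, 10] | linear bandit | adversarial | targeted |
| **This work** | any finite game | adversarial | targeted, any set of allowed forgeries |

### 1.1 The Corruption Model

In each round the learner picks an action, earns a reward that it need not see, and is due to receive a signal. The attacker sees the action and the outcome, and may pay one unit of budget to display another signal. A list of allowed forgeries is part of the game and is known to the learner. Following [1], we call an algorithm *attack-agnostic* if it is not given $\Phi$.

### 1.2 Summary of Contributions

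#### 1.2.1 Vulnerability and Regret Lower Bounds

We define observability conditions that record how forgeries can move an estimate of the reward difference between neighboring actions. Each can be checked by linear programming. Seven of them govern the minimax regret, and each one that fails adds an explicit term to the lower bound (Theorem 2). Another governs attack-agnostic learning. When it fails, a budget proportional to an algorithm's uncorrupted regret forces linear regret (Theorem 3).

#### 1.2.2 Robust Algorithm Design and Regret Analysis

`PairRb` matches the sum of these terms in every finite game, with no logarithmic gap. This gives the twelve rates of Table 3 (Theorem 4). Its attack-agnostic versions settle when the budget must be known to get sublinear regret (Theorem 5) and when it must be known to get optimal regret (Theorem 6).

For example, take a fixed number $K\ge2$ of arms with binary rewards. If the attacker can lower the observed rewards, the minimax regret is $\Theta(\sqrt T+\Phi\log(eT/\Phi))$, and no attack-agnostic algorithm withstands all sublinear budgets. If it can only raise them, or only erase them, the minimax regret is $\Theta(\sqrt T+\Phi)$ and an attack-agnostic algorithm attains it.

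## 2 Preliminaries and Problem Statement

### 2.1 The Classical Partial Monitoring Problem

A finite game has actions $[K]$, a finite outcome set $X$ and a finite signal set $\Sigma$. Action $c$ has a known reward function $r_c:X\to[0,1]$ and a known signal function $h_c:X\to\Sigma$.

Let $\Delta$ be the simplex of distributions on $X$. The *cell* $C_c$ is the set of $u\in\Delta$ at which $c$ maximizes $\langle r_c,u\rangle$. Among the actions with full-dimensional cells, keep one for each distinct reward function, and call the resulting set $P$. Let $E$ be the set of **ordered** pairs $(a,b)$ of distinct actions in $P$ with $\dim(C_a\cap C_b)=|X|-2$. For $e=(a,b)\in E$, define
$$d_e=r_b-r_a,\qquad D_a=\{c:r_c=r_a\},\qquad N_e=\{c: r_c=r_a+\lambda_{e,c}d_e\text{ for some }\lambda_{e,c}\in[0,1]\}.$$

We use two standard facts (cf. [3, 4, 5]), proved in §B.1 for completeness.

**Lemma 1**

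*(i) For each action $k$ there are numbers $\mu^k_e\ge0$ such that, for every $a\in P$, we have $r_k-r_a\le\sum_{b:(a,b)\in E}\mu^k_{(a,b)}d_{(a,b)}$ pointwise on $X$.*

*(ii) For each $e\in E$, the function $d_e$ takes both signs, and there is a $u\in\Delta$ with full support at which the optimal actions are exactly those in $N_e$.*

The game is *trivial* if $E=\emptyset$. By (i), one action is then optimal for every outcome, and the minimax regret is $0$. From now on the game is nontrivial.

### 2.2 Partial Monitoring with Corruptions

Each action $c$ has a set $F_c\subseteq X\times\Sigma$ of *allowed forgeries*. The adversary fixes $x_1,\dots,x_T$ in advance. In round $t$ the learner draws $I_t$ and observes $\sigma_t$. Either $\sigma_t=h_{I_t}(x_t)$, or the attacker forges a signal with $(x_t,\sigma_t)\in F_{I_t}$.

The attacker knows the outcomes, the algorithm, the past and $I_t$, and may randomize. A *$\Phi$-attacker* forges at most $\Phi$ times on every run, where $\Phi\ge0$ is real. For an algorithm $\mathcal A$ that knows $T$, define
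$$\rho_{\mathcal A}(\Phi)=\sup_{x_{1:T},\ \Phi\text{-attackers}}\ \max_k\ \mathbb E\sum_{t=1}^T\big(r_k(x_t)-r_{I_t}(x_t)\big),\qquad R^*(T,\Phi)=\inf_{\mathcal A}\rho_{\mathcal A}(\Phi).$$

The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on the game, including the sets $F_c$. We write $\log_+=\max(\log,0)$. Terms of the form $\Phi\log(\cdot/\Phi)$ are zero at $\Phi=0$.

**Definition 1** An *estimator* for $e\in E$ is a family of functions $f_c:\Sigma\to\mathbb R$ with $\sum_cf_c(h_c(x))=d_e(x)$ for all $x$. A component $f_c$ is *monotone* if $f_c(\sigma)\ge f_c(h_c(x))$ for all $(x,\sigma)\in F_c$. It is *immune* if equality always holds. A condition in Table 2 *holds* if every $e=(a,b)\in E$ has an estimator whose components have the listed types.

Table 2: Observability conditions (local, mixed and global)

| Condition | $c\in D_a$ | $c\in N_e\setminus D_a$ | $c\notin N_e$ | Penalty if it fails |
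|---|---|---|---|---|
| $\mathsf G$ | any | any | any | $T$ |
| $\mathsf M$ | any | any | immune | $\sqrt{\Phi T}$ |
| $\mathsf L$ | any | any | zero | $T^{2/3}$ |
| $\mathsf G^+$ | any | monotone | monotone | $0$ |
| $\mathsf M^+$ | any | monotone | immune | $\Phi\log(T/\Phi)$ |
| $\mathsf L^+$ | any | monotone | zero | $\Phi\log_+(T^{2/3}/\Phi)$ |
| $\mathsf L^{++}$ | monotone | monotone | zero | $0$ |
| $\mathsf G^\circ$ | immune | immune | immune | $\Phi$ |
| $\mathsf L^\circ$ | immune | immune | zero | $\min(\Phi,T^{2/3})$ |

Conditions $\mathsf L$ and $\mathsf G$ are classical local and global observability. The superscript $+$ means that, while the learner favors $a$, forging the signal of an exploratory action can only make the rival $b$ look better. The definitions give
$$\mathsf L\Rightarrow\mathsf M\Rightarrow\mathsf G,\qquad \mathsf L^\circ\Rightarrow\mathsf L^{++}\Rightarrow\mathsf L^+\Rightarrow\mathsf M^+\Rightarrow\mathsf G^+,\qquad \mathsf L^\circ\Rightarrow\mathsf G^\circ\Rightarrow\mathsf M^+,$$
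and each of $\mathsf L^+,\mathsf M^+,\mathsf G^+$ implies its plain version. For $0\le\Phi\le T$, set
$$\Psi(T,\Phi)=\sqrt T+\text{the sum of the penalties of the failed conditions}.\tag{1}$$

**Remark 2.1** The binary bandit has $X=\{0,1\}^K$ and $r_c(x)=h_c(x)=x_c$. Flipping a bit costs one unit in both our model and that of [1]. Our regret uses the true rewards. Measuring it with the corrupted rewards, as [1] mainly does, changes it by at most $\Phi$, and cannot decrease it when attacks only lower rewards. Our lower bound for such attacks therefore applies to the model of [1].

## 3 Vulnerability and Regret Lower Bounds

The first result holds even for algorithms that know the budget.

**Theorem 2** *In every nontrivial finite game, $R^*(T,\Phi)\gtrsim\Psi(T,\Phi)$ for all $T\ge1$ and $0\le\Phi\le T$.*

The second says that small regret at one budget forces large regret at another.

**Theorem 3** *For every nontrivial finite game there is a constant $C$ such that every algorithm, with $\rho=\rho_{\mathcal A}$, satisfies the following.*

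*(a) If $\mathsf G^+$ fails, then $\rho(C\rho(0))\gtrsim T$.*

*(b) If $\mathsf M^+$ fails, $\Phi_0>0$ and $\Phi=\Phi_0+C\rho(\Phi_0)$, then $\rho(\Phi)+\Phi\gtrsim T\min\{1,\Phi_0/\rho(\Phi_0)\}$.*

*(c) If $\mathsf L^+$ fails, then $\rho(C\rho(0))\gtrsim T/\sqrt{\rho(0)}$.*

*(d) If $\mathsf L^{++}$ fails, then $\rho(T)\gtrsim T/\sqrt{\rho(0)}$.*

The proofs are in §B. By duality, a failed condition gives two outcome distributions, one favoring $a$ and one favoring $b$, together with an attack that makes them hard to distinguish. The logarithmic penalties need both opponents. The adversary may switch distributions at any time scale, and the attacker hides the switch until its budget runs out. The learner must therefore pay order $\Phi$ at each of logarithmically many scales.

## 4 The `PairRb` Algorithm

`PairRb` runs exponential weights on the ordered pairs in $E$. As in internal-regret algorithms [5, 6], it converts the weights into actions through a stationary distribution.

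Given a distribution $w$ on $E$, consider the Markov chain on $P$ that moves from $a$ to $b$ with probability $w_{(a,b)}$ and otherwise stays put. Let $\pi$ be stationary for it. Then
$$\sum_{e=(a,b)}w_e\pi_ad_e\equiv0,\qquad \sum_{a:(a,b)\in E}w_{(a,b)}\pi_a\le\pi_b\quad(b\in P).\tag{2}$$

Following an idea of [4], we move mass onto $D_a$ and $N_e$ without changing the expected reward. Writing $\delta_c$ for a point mass, let
$$\bar p=\pi+\frac1{3K}\Bigg[\sum_{a\in P}\sum_{c\in D_a}\pi_a(\delta_c-\delta_a)+\sum_{e=(a,b)}\sum_{c\in N_e}w_e\pi_a\big(\delta_c-(1-\lambda_{e,c})\delta_a-\lambda_{e,c}\delta_b\big)\Bigg].\tag{3}$$
By (2), the negative terms remove at most $\pi_a$ from each $a\in P$. Hence $\bar p$ is a distribution, and
$$\sum_c\bar p_cr_c=\sum_a\pi_ar_a,\qquad \bar p_c\ge\frac{\pi_a}{3K}\ \ (c\in D_a),\qquad \bar p_c\ge\frac{w_e\pi_a}{3K}\ \ (c\in N_e).\tag{4}$$

Fix one estimator for each pair and each condition that holds. Let $V\ge1$ bound the absolute values of all their components. The algorithm has a scale $H\in[\sqrt T,T]$ and a threshold $\theta\in[0,1]$. Before each round, a *tuning* (§C) uses the past to choose:

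- an estimator $f^{t,e}$ for each pair, which must be zero outside $N_e$ if $w_{t,e}>\theta$;
- the set of *guarded* pairs;
- an exploration rate $\gamma_t\in[H/(2T),1/2]$, equal to $H/(2T)$ unless stated otherwise.

**Algorithm 1** `PairRb`

Set $\eta=1/(10VKH)$ and all counters $n(e,j)$ to zero. For $t=1,\dots,T$:

1. Set $w_{t,e}\propto\exp(\eta\sum_{t'<t}y_{t',e})$, and compute $\pi_t$ and $\bar p_t$ as above.
2. Draw $I_t$ from $p_t=(1-\gamma_t)\bar p_t+\gamma_t/K$ and observe $\sigma_t$.
3. For each $e=(a,b)\in E$:
   - Set $s_{t,e}=\pi_{t,a}/p_{t,I_t}$, $\ j=\lceil\log_2\max(1,s_{t,e})\rceil$ and $\beta_{t,e}=0$.
   - If $e$ is guarded and $I_t\in N_e$, increment $n(e,j)$, and set $\beta_{t,e}=2V2^j$ if the new count is at most $\Phi$.
   - Set $y_{t,e}=s_{t,e}f^{t,e}_{I_t}(\sigma_t)+\beta_{t,e}$.

### 4.1 Robust Estimator and Intuitions

By (4) and the exploration term, the importance weights satisfy
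$$s_{t,e}\le K/\gamma_t\ \text{ always},\qquad s_{t,e}\le6K/w_{t,e}\ \text{ if }I_t\in N_e,\qquad s_{t,e}\le6K\ \text{ if }I_t\in D_a.\tag{5}$$

A forgery can do harm in two ways. It can inflate an estimate, but the damage is weighted by $w_{t,e}$, so it is $O(1)$ when $I_t\in N_e$. It can also deflate an estimate, and this damage is not weighted. Monotone components cannot be deflated, and deflation on $D_a$ is $O(1)$.

The compensation $\beta$ handles the remaining deflation on $N_e$. Offsetting forgeries by an upward bias is the idea of `ExpRb` [1]. Our version gives each dyadic level of the importance weight its own quota. When both $\mathsf L$ and $\mathsf M^+$ hold, pairs of small weight can switch to an estimator that needs no compensation. This shortens the logarithm from $\log(T/\Phi)$ to $\log(T^{2/3}/\Phi)$.

## 5 Regret Analysis

### 5.1 Summary and Highlights of the Results

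**Theorem 4 (Classification)** *In every nontrivial finite game, with any sets of allowed forgeries,*
$$R^*(T,\Phi)\asymp\Psi(T,\Phi)\qquad\text{for all }T\ge1,\ 0\le\Phi\le T.$$
*Including trivial games, exactly the twelve rates in Table 3 occur.*

The examples in Table 3 have outcomes $x\in\{0,1\}^2$ and two arms with rewards $x_1,x_2$. A *blind* arm shows a constant. Any other arm shows its reward, which is *sealed* (cannot be forged), *up* (can only be raised) or *open* (can be changed freely). Some examples add a *probe*, an action with reward $0$ that shows $x$ or $x_2$.

Table 3: The twelve classes, with $\ell=\log_+(T^{2/3}/\Phi)$

| Minimax regret | Conditions | Example: arm 1, arm 2, probe |
|---|---|---|
| $0$ | trivial | a single arm |
| $\sqrt T$ | $\mathsf L^\circ$ | sealed, sealed |
| $\sqrt T+\min(\Phi,T^{2/3})$ | $\mathsf L^+,\mathsf G^\circ$; not $\mathsf L^\circ$ | up, up, sealed $x$ |
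| $\sqrt T+\min(\Phi,T^{2/3})+\Phi\ell$ | $\mathsf L,\mathsf G^\circ$; not $\mathsf L^+$ | open, open, sealed $x$ |
| $\sqrt T+\Phi$ | $\mathsf L^+$; not $\mathsf G^\circ$ | up, up |
| $\sqrt T+\Phi+\Phi\ell$ | $\mathsf L,\mathsf M^+$; neither $\mathsf L^+$ nor $\mathsf G^\circ$ | up, open, sealed $x_2$ |
| $\sqrt T+\Phi\log(eT/\Phi)$ | $\mathsf L$; not $\mathsf M^+$ | open, open |
| $T^{2/3}$ | $\mathsf G^\circ$; not $\mathsf L$ | blind, blind, sealed $x$ |
| $T^{2/3}+\Phi$ | $\mathsf M^+$; neither $\mathsf L$ nor $\mathsf G^\circ$ | up, blind, sealed $x_2$ |
| $T^{2/3}+\Phi\log(eT/\Phi)$ | $\mathsf M$; neither $\mathsf L$ nor $\mathsf M^+$ | open, blind, sealed $x_2$ |
| $T^{2/3}+\sqrt{\Phi T}$ | $\mathsf G$; not $\mathsf M$ | blind, blind, open $x$ |
| $T$ | not $\mathsf G$ | blind, blind |

To check the examples, note that $d_e=\pm(x_2-x_1)$, $N_e=\{1,2\}$ and $D_a=\{a\}$. Every function of a sealed signal is immune. Only constant functions of an open signal are monotone. For an up signal, the immune functions are the constants and the monotone ones are the nondecreasing functions.

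The next theorem answers the question of [1] for every finite game.

**Theorem 5 (Sublinear regret without the budget)** *For a nontrivial finite game, the following are equivalent.*

1. *There are algorithms $\mathcal A_T$ with $\rho_{\mathcal A_T}(\Phi_T)=o(T)$ for every sequence $\Phi_T=o(T)$.*
2. *For each $T$, one algorithm has $\rho(\Phi)\lesssim T^{2/3}+\sqrt{\Phi T}$ for all $\Phi\le T$.*
3. *Condition $\mathsf G^+$ holds.*

**Theorem 6 (Optimal regret without the budget)** *A nontrivial finite game admits, for each $T$, one algorithm with $\rho(\Phi)\lesssim R^*(T,\Phi)$ for all $\Phi\le T$ if and only if it satisfies all four implications*
$$\mathsf L\Rightarrow\mathsf L^+,\qquad\mathsf M\Rightarrow\mathsf M^+,\qquad\mathsf G\Rightarrow\mathsf G^+,\qquad(\mathsf L\text{ and }\mathsf G^\circ)\Rightarrow\mathsf L^{++}.$$

If every forgery is allowed, a monotone component contributes only a constant to an estimator. Then $\mathsf L^\circ$ and $\mathsf G^\circ$ fail, $\mathsf M$ is equivalent to $\mathsf L$, and $\mathsf L^+,\mathsf M^+,\mathsf G^+$ are equivalent. This gives the following.

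**Corollary 7** *If $F_c=X\times\Sigma$ for all $c$, the minimax regret of a finite game is of order*
$$0,\qquad\sqrt T+\Phi,\qquad\sqrt T+\Phi\log(eT/\Phi),\qquad T^{2/3}+\sqrt{\Phi T},\qquad\text{or}\qquad T.$$
*The second class consists of the nontrivial games in which each $(a,b)\in E$ has an estimator supported on $D_a$, and its rate is attained without knowing $\Phi$. In the last three classes, no attack-agnostic algorithm has sublinear regret against all sublinear budgets.*

**Remark 5.1** Consider inventory control with stock $a$ and demand $x$ in $\{0,\dots,n\}$, and allow all forgeries. The reward is $\min(a,x)-\kappa a$ with $\kappa\in(0,1)$, rescaled to $[0,1]$. Neighbors are consecutive stock levels, and $r_{a+1}-r_a$ is an affine function of $\mathbf 1\{x>a\}$. If the learner sees only sales, stocking $a+1$ reveals this bit but stocking $a$ does not, so the game is in the third class. If it also sees whether any demand was unmet, the game is in the second class. The classical classification gives both games the same rate.

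### 5.2 Regret Analysis of `PairRb`

Let $y^\circ_{t,e}=s_{t,e}f^{t,e}_{I_t}(h_{I_t}(x_t))$ be the estimate without forgery or compensation. Define
$$Z_t=\sum_{t'\le t}\langle w_{t'},y_{t'}\rangle,\qquad Z^\circ_t=\sum_{t'\le t}\langle w_{t'},y^\circ_{t'}\rangle.$$
The learner can compute $Z_t$. For a stopping time $\tau\le T$, set
$$Z^*=\max_{0\le t\le\tau}Z_t,\qquad B=\sum_{t\le\tau}\langle w_t,\beta_t\rangle,\qquad U_e=\Big(\sum_{t\le\tau}(y^\circ_{t,e}-y_{t,e})\Big)_+.$$
Thus $B$ is the cost of compensation, and $U_e$ is the net underestimation of pair $e$.

**Lemma 8** *Against a $\Phi$-attacker, the sum of $y^\circ_{t,e}-y_{t,e}$ over the rounds $t\le\tau$ in which $e$ is guarded is at most $0$. If $S\ge1$ and $s_{t,e}\le S$ whenever $e$ is guarded and $I_t\in N_e$, then $B\lesssim\Phi(1+\log S)$.*

**Lemma 9** *Let $Q=H+\theta T^2/H^2$. Against any attacker, $\mathbb E\max_{t\le T}|Z^\circ_t|\lesssim Q$. Moreover, for every action $k$ and stopping time $\tau\le T$,*
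$$\mathbb E\sum_{t\le\tau}\big(r_k(x_t)-r_{I_t}(x_t)\big)\lesssim Q+\mathbb E\Big[\sum_{t\le\tau}\gamma_t+Z^*+B+\max_eU_e\Big].$$

Inflation enters this bound only through the observable quantity $Z^*$. An attack-agnostic learner can therefore watch $Z_t$ and explore more when it grows. Both lemmas and Theorems 4–6 are proved in §C.

## 6 Concluding Remarks

For finite games, linear feasibility conditions determine both the cost of targeted corruptions and whether the budget must be known. Our constants depend on the game, and we have not optimized their dependence on its size. It remains open to describe all achievable functions $\rho_{\mathcal A}(\cdot)$ in the games that fail Theorem 6, and to treat infinite outcome sets.

## 7 Broader Impacts

This work is theoretical. Table 2 can help a system designer decide which signals are worth authenticating. The lower bounds describe attacks only on constructed instances.

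# Supplementary Material

## A Related Work

### A.1 Bandits with Targeted Corruptions

Targeted attacks on stochastic bandits appear in [13], and defenses and lower bounds in [11, 12]. For adversarial rewards, the closest work is [1]. Ma and Zhou [8] showed that no-regret bandit algorithms can be steered at sublinear cost, so the qualitative impossibility for ordinary bandits is not new here.

Liu et al. [9] and Di and Gu [10] treat adversarial linear bandits. The latter obtain $\widetilde O(\sqrt{dT\log K}+d\Phi)$ in dimension $d$ for a known budget. Those results track the size of the problem for one kind of feedback, up to logarithms. Ours fix an arbitrary finite game and give the exact order in $(T,\Phi)$.

For stochastic bandits, upward-only manipulation is known to be benign [16], and verified observations are known to help [17]. Monotone and immune components generalize these two situations.

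### A.2 Partial Monitoring

The $T^{2/3}$ rate is due to [7], and the classification was completed in [3, 4, 5]. It is the case $\Phi=0$ of Theorem 4. We borrow the cell geometry, the perturbation of a point between two cells, and the reduction to neighboring pairs. The corruptions in [15], like those in [14], are chosen before the action and are therefore covered by the usual adversarial model. Under unrestricted forgeries, $\mathsf G^+$ resembles the self-identifiability condition of [18], which governs the greedy algorithm in stochastic structured bandits.

## B Proofs of Lemma 1 and Theorems 2 and 3

### B.1 Proof of Lemma 1

(i) The cells of the actions in $P$ are closed and their union is dense, so they cover $\Delta$. Hence
$$C_a=\{v\in\Delta:\langle r_b-r_a,v\rangle\le0\text{ for all }b\in P\}.$$
Delete redundant reward inequalities one at a time. Each remaining one defines a facet $C_a\cap C_b$ of $C_a$, so $(a,b)\in E$. Thus, for $v\ge0$, the inequalities $\langle d_{(a,b)},v\rangle\le0$ for all $(a,b)\in E$ imply $\langle r_k-r_a,v\rangle\le0$. Farkas' lemma gives the claim.

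(ii) The function $\langle d_e,\cdot\rangle$ is negative in the interior of $C_a$ and positive in that of $C_b$. Its zero hyperplane therefore meets the interior of $\Delta$. The set $C_a\cap C_b$ has full dimension in this section of $\Delta$, so a point $u$ in its relative interior has full support.

All actions in $N_e$ are optimal at $u$. Conversely, suppose $c$ is optimal at $u$. Then $\langle r_c-r_a,\cdot\rangle$ is nonpositive on $C_a\cap C_b$ and zero at $u$. It therefore vanishes on the linear span of this set, which is $d_e^\perp$. So $r_c=r_a+\lambda d_e$. Optimality of $a$ on $C_a$ gives $\lambda\ge0$, and optimality of $b$ on $C_b$ gives $\lambda\le1$. $\square$

### B.2 From a Failed Condition to an Attack

Suppose a condition fails at $e=(a,b)$. Its row in Table 2 assigns a type to every action. For $v\in\mathbb R^X$ and $\varphi:F_c\to\mathbb R$, define vectors in $\mathbb R^\Sigma$ by
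$$S_cv=\sum_xv(x)\delta_{h_c(x)},\qquad\partial_c\varphi=\sum_{(x,\sigma)\in F_c}\varphi(x,\sigma)(\delta_\sigma-\delta_{h_c(x)}).$$

**Lemma 10** *There is a $z\in\mathbb R^X$ with $\sum_xz(x)=0$ and $\langle d_e,z\rangle=1$ such that every action $c$ not of type "zero" has a $\varphi_c$ with $S_cz+\partial_c\varphi_c=0$. One can take $\varphi_c=0$ for type "any" and $\varphi_c\ge0$ for type "monotone".*

*Proof.* The sums $\sum_cf_c\circ h_c$ with components of the allowed types form a polyhedral cone. It contains the constants and does not contain $d_e$. By separation, there is a $z$ with $\langle d_e,z\rangle=1$ whose inner product with every element of the cone is nonpositive. So $\sum_xz(x)=0$, and $\langle f_c,S_cz\rangle\le0$ for every allowed $f_c$.

For type "any", this forces $S_cz=0$. Monotone functions are defined by $\langle f_c,\delta_\sigma-\delta_{h_c(x)}\rangle\ge0$ for $(x,\sigma)\in F_c$. By Farkas' lemma, $-S_cz$ is then a nonnegative combination of the vectors $\delta_\sigma-\delta_{h_c(x)}$. For type "immune" the constraints are equalities, so $-S_cz$ is a real combination of them. $\square$

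Set $\varphi_c=0$ for type "zero", and split $\varphi_c=\varphi_c^+-\varphi_c^-$ into positive and negative parts. Take $u$ from Lemma 1(ii) and let $u^\pm=u\pm\varepsilon z$.

In a *$\pm$ round*, the outcome $x$ is drawn independently from $u^\pm$. If the learner plays $c$, the attacker forges each allowed $\sigma$ with probability $2\varepsilon\varphi_c^\pm(x,\sigma)/u^\pm(x)$. Call this play *exposed* if $\varphi_c^\pm\ne0$.

There are constants $0<\varepsilon_0\le g\le1$ such that, for $0<\varepsilon\le\varepsilon_0$, we have $u^\pm\ge u/2$, the forging probabilities are valid, and the following hold.

- **(F1)** An exposed play is forged with probability $O(\varepsilon)$. Types "any" and "zero" are never exposed. Type "monotone" can be exposed only in $+$ rounds.
- **(F2)** The displayed signal has law $S_cu\pm\varepsilon S_cz+2\varepsilon\partial_c\varphi_c^\pm$. By Lemma 10, the two laws are equal unless $c$ has type "zero". In that case their KL divergence is $O(\varepsilon^2)$, because $u$ has full support.
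- **(F3)** Action $a$ is optimal under $u^-$, and $b$ is optimal under $u^+$. An action $c\in N_e$ has gap $\lambda_{e,c}\varepsilon$ under $u^-$ and $(1-\lambda_{e,c})\varepsilon$ under $u^+$. Every other action has gap at least $g$ under both.

A *world* assigns a sign to each round. *Capping* it at $\Phi$ stops the attacker after $\lfloor\Phi\rfloor$ forgeries. Outcomes can be drawn in advance, so in a capped world the expected regret to any fixed action is at most $\rho(\Phi)$. Also $x_t$ is independent of $I_t$, so this regret can be computed from the gaps in (F3).

**Lemma 11** *Let $A$ be a set of action sequences of a common length, viewed as an event.*

*(i) If each sequence in $A$ has at most $m$ exposed plays in a given world, then capping that world at $\Phi>0$ changes $\Pr(A)$ by $O(\varepsilon m/\Phi)$. If $m=0$, no cap changes it.*

*(ii) If each sequence in $A$ has at most $m'$ plays of type "zero", then $\Pr(A)$ differs by $O(\varepsilon\sqrt{m'})$ between any two uncapped worlds.*

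*Proof.* Stop the interaction as soon as the chosen actions cease to be a prefix of a sequence in $A$, before the signal of that round is shown. The stopped history determines whether $A$ occurs.

By (F1), the uncapped attacker forges $O(\varepsilon m)$ times in expectation before the stop. The capped and uncapped runs agree unless this count exceeds $\Phi$, so Markov's inequality gives (i). By (F2) and the chain rule, the learner's stopped histories in two uncapped worlds have KL divergence $O(\varepsilon^2m')$. Pinsker's inequality gives (ii). $\square$

Now fix an algorithm and budgets $0\le\Phi_0\le\Phi$. Put
$$R=\rho(\Phi_0),\qquad n=20R/g.$$
The *null world* has only $-$ rounds and is capped at $\Phi_0$. By (F3) and Markov's inequality,
$$\Pr\nolimits_{\rm null}(\text{more than }n\text{ plays outside }N_e)\le1/20.\tag{6}$$

We compare the null world with an alternative capped at $\Phi$ in three steps: remove the cap, change the signs, and impose the new cap. The *transfer error* of $A$ is the sum of the three absolute changes in $\Pr(A)$. Each is bounded by Lemma 11.

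### B.3 Two Worlds

Let the alternative have only $+$ rounds. Let $A_0$ be the event that at least $T/2$ plays have gap at least $\varepsilon/2$ under $u^+$. By (F3), every other play has gap at least $\varepsilon/2$ under $u^-$. Let $A$ be the part of $A_0$ with at most $n$ plays outside $N_e$.

Suppose $\rho(\Phi)<\varepsilon T/16$. Since $R\le\rho(\Phi)$, we get $\Pr_{\rm null}(A_0)>3/4$ and $\Pr_{\rm alt}(A_0)<1/4$. By (6), $\Pr_{\rm null}(A)>0.7$, so the transfer error exceeds $0.4$. Therefore
$$\text{transfer error}\le0.4\quad\Longrightarrow\quad\rho(\Phi)\ge\varepsilon T/16.\tag{7}$$

First give every action type "zero", and choose any $z$ with $\sum_xz(x)=0$ and $\langle d_e,z\rangle=1$. This needs no failed condition. Taking $\varepsilon$ to be a small multiple of $T^{-1/2}$ in (7) gives $\rho(\Phi)\gtrsim\sqrt T$ for all $\Phi\ge0$. In particular, $R\gtrsim1$ in what follows.

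Next take $\Phi_0=\Phi\le T$ and $\varepsilon=c_1\bar\varepsilon$, with $\bar\varepsilon$ as below. If $\bar\varepsilon=0$, the conclusion is trivial. Otherwise, for a small enough constant $c_1$, we have $\varepsilon\le\varepsilon_0$, and Lemma 11 bounds the transfer error by $0.4$. So $R\gtrsim\bar\varepsilon T$.

| Failed condition | $m$ | $m'$ | $\bar\varepsilon$ | Conclusion |
|---|---|---|---|---|
| $\mathsf G$ | $0$ | $0$ | $1$ | $R\gtrsim T$ |
| $\mathsf M$ | $n$ | $0$ | $\min(1,\Phi/R)$ | $R\gtrsim\sqrt{\Phi T}$ |
| $\mathsf L$ | $0$ | $n$ | $R^{-1/2}$ | $R\gtrsim T^{2/3}$ |
| $\mathsf G^\circ$ | $T$ | $0$ | $\Phi/T$ | $R\gtrsim\Phi$ |
| $\mathsf L^\circ$ | $T$ | $n$ | $\min(\Phi/T,R^{-1/2})$ | $R\gtrsim\min(\Phi,T^{2/3})$ |

Finally, suppose $\mathsf L^{++}$ fails, and take $\Phi_0=0$ and $\Phi=T$. The null world has no exposed plays, and the cap $T$ never binds. The transfer error is thus $O(\varepsilon\sqrt n)$. Choosing $\varepsilon=c_1R^{-1/2}$ in (7) proves Theorem 3(d).

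### B.4 Many Time Scales

**Lemma 12** *Suppose $\mathsf G^+$, $\mathsf M^+$ or $\mathsf L^+$ fails. Let $\bar\varepsilon$ be $1$, $\min(1,\Phi_0/R)$ or $R^{-1/2}$, respectively. There are constants $c_0,C>0$, depending only on the game, such that for all $0\le\Phi_0\le\Phi$,*
$$\Phi\,\log_+\frac{c_0\,\bar\varepsilon\,T}{\rho(\Phi)+\Phi}\le CR.\tag{8}$$

*Proof.* We may assume $\Phi,\bar\varepsilon>0$. For small constants $c_1,c_2\le1$, let $\varepsilon=c_1\bar\varepsilon$ and $q=c_2\Phi/\varepsilon$. Take an integer $\tau>(\rho(\Phi)+\Phi)/\varepsilon$ with $12\tau\le T$. Let $Y$ count the plays outside $D_a$ in the window $(\tau,12\tau]$. We claim that
$$\Pr\nolimits_{\rm null}(Y>q)\ge1/2.\tag{9}$$

Suppose not. Let $A$ be the event that $Y\le q$ and at most $n$ of the first $12\tau$ plays are outside $N_e$. By (6), $\Pr_{\rm null}(A)\ge0.45$. Let the alternative have $-$ rounds up to $\tau$ and $+$ rounds afterwards.

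On $A$, the window has at most $q$ exposed plays. Plays in $-$ rounds can be exposed only in case $\mathsf M^+$, and then only outside $N_e$. Type "zero" occurs only in case $\mathsf L^+$, again only outside $N_e$. By Lemma 11, the transfer error is therefore $O(\varepsilon q/\Phi)$, plus $O(\varepsilon n/\Phi_0)$ in case $\mathsf M^+$, plus $O(\varepsilon\sqrt n)$ in case $\mathsf L^+$. This is $O(c_1+c_2)$, which we make at most $1/4$. Hence $\Pr_{\rm alt}(A)\ge1/5$.

Now consider the regret to $b$ in the alternative. Each of the first $\tau$ rounds contributes at least $-\varepsilon$. Each later play has a nonnegative gap, equal to $\varepsilon$ if it lies in $D_a$. Since $q\le\tau$, on $A$ there are at least $10\tau$ such plays. The expected regret is thus at least
$$10\tau\varepsilon/5-\tau\varepsilon=\tau\varepsilon>\rho(\Phi),$$
a contradiction. This proves (9).

In the null world every gap is nonnegative, and every action outside $D_a$ has gap $\gtrsim\varepsilon$. By (9), the window contributes $\gtrsim\varepsilon q\gtrsim\Phi$ to a total regret of at most $R$. Apply this to the disjoint windows given by $\tau=12^i\tau_0$, $i\ge0$, where
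$$\tau_0=\lfloor(\rho(\Phi)+\Phi)/\varepsilon\rfloor+1\lesssim(\rho(\Phi)+\Phi)/\varepsilon.$$
At least $\log_{12}(T/\tau_0)-1$ of them fit in the horizon, which gives (8). $\square$

**Proof of Theorem 2.** After §B.3, only the two logarithmic penalties remain. Take $\Phi_0=\Phi>0$ and write $R=\xi\Phi$.

If $\mathsf M^+$ fails, so does $\mathsf G^\circ$, and hence $\xi\gtrsim1$. Then (8) gives $\log(T/\Phi)\le C\xi+2\log\xi+O(1)\lesssim\xi$.

If $\mathsf L^+$ fails, so does $\mathsf L^\circ$. The penalty is zero unless $\Phi\le T^{2/3}$, in which case $\xi\gtrsim1$ again. Then (8) gives $\frac32\log(T^{2/3}/\Phi)\le C\xi+\frac32\log\xi+O(1)\lesssim\xi$.

So $\rho(\Phi)$ is at least a constant times each of the boundedly many terms in (1). $\square$

**Proof of Theorem 3(a)–(c).** With $\Phi=\Phi_0+CR$, the logarithm in (8) is at most $1$. So $\rho(\Phi)+\Phi\gtrsim\bar\varepsilon T$, which is (b). For (a) and (c), take $\Phi_0=0$ and use $\Phi=C\rho(0)\le C\rho(\Phi)$. $\square$

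## C Regret Analysis of `PairRb`

### C.1 Proof of Theorem 4

The lower bound is Theorem 2. For the upper bound, we use the following tunings. In rows 1–7, every pair uses the estimator of the stated condition.

| Row | Assumption | $H$ | $\theta$ | Guarded pairs | Regret bound |
|---|---|---|---|---|---|
| 1 | $\mathsf L^\circ$ | $\sqrt T$ | $0$ | none | $\sqrt T$ |
| 2 | $\mathsf G^\circ$ | $T^{2/3}$ | $1$ | none | $T^{2/3}$ |
| 3 | $\mathsf L^+$ | $\sqrt T$ | $0$ | none | $\sqrt T+\Phi$ |
| 4 | $\mathsf M^+$ | $T^{2/3}$ | $1$ | none | $T^{2/3}+\Phi$ |
| 5 | $\mathsf L$ | $\max(\sqrt T,\Phi)$ | $0$ | all | $\sqrt T+\Phi\log(eT/\Phi)$ |
| 6 | $\mathsf M$ | $\max(T^{2/3},\Phi)$ | $1$ | all | $T^{2/3}+\Phi\log(eT/\Phi)$ |
| 7 | $\mathsf G$ | $\max(T^{2/3},\sqrt{\Phi T})$ | $1$ | none | $T^{2/3}+\sqrt{\Phi T}$ |
| 8 | $\mathsf L,\mathsf M^+$, $\Phi\le T^{2/3}$ | $\max(\sqrt T,\Phi)$ | $H^3/T^2$ | those with $w_{t,e}>\theta$ | $\sqrt T+\Phi\log(eT^{2/3}/\Phi)$ |

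In row 8, guarded pairs use their $\mathsf L$ estimator and the others use their $\mathsf M^+$ estimator. Rows 1–4 do not use $\Phi$.

Apply Lemma 9 with $\tau=T$. In every row, $Q\le2H$ and $\sum_t\gamma_t\le H$. Let $\zeta_{t,e}=y_{t,e}-\beta_{t,e}-y^\circ_{t,e}$ be the effect of a forgery. It is zero in unforged rounds and on immune components, it is nonnegative on monotone components, and $|\zeta_{t,e}|\le2Vs_{t,e}$. Put $W=\sum_{t,e}w_{t,e}|\zeta_{t,e}|$. Since $Z^*\le\max_t|Z^\circ_t|+B+W$, the regret is
$$\lesssim H+\mathbb E\big[B+W+\max_eU_e\big].$$
We bound these terms using (5).

- **Rows 1 and 2.** All components are immune, so $B=W=U_e=0$.
- **Row 7.** Here $B=0$ and $s_{t,e}\le2KT/H$, so $W,U_e\lesssim\Phi T/H\le H$.
- **The term $W$ in the other rows.** Components outside $N_e$ are immune, and $w_{t,e}s_{t,e}\le6K$ on $N_e$. Hence $W\lesssim\Phi$.
- **The term $U_e$ in the other rows.** Guarded rounds contribute at most zero by Lemma 8. In unguarded rounds, $\zeta_{t,e}<0$ requires $I_t\in D_a$, where $s_{t,e}\le6K$. Hence $U_e\lesssim\Phi$.
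- **The term $B$ in the other rows.** It is zero in rows 3 and 4. Lemma 8 applies with $S=2KT/H$ in rows 5 and 6, and with $S=6K/\theta$ in row 8. Since $H\ge\Phi$ in these three rows, this gives the stated logarithms.

This proves the table. It remains to choose, for each game, a row whose bound is $\lesssim\Psi$.

Suppose $\mathsf L$ fails, so that $\Psi\ge T^{2/3}$. Use the first applicable row among 2, 4, 6, 7. Each additional term in its bound is the penalty of an earlier condition in this list, which has failed. If no row applies, then $\mathsf G$ fails, and the regret is at most $T\le\Psi$.

Suppose $\mathsf L$ holds. If $\mathsf L^\circ$ holds, use row 1. If $\mathsf M^+$ fails, then so does $\mathsf G^\circ$, and we use row 5. In the remaining case, $\mathsf M^+$ holds and $\Psi\ge\min(\Phi,T^{2/3})$. For $\Phi>T^{2/3}$, use row 2 if $\mathsf G^\circ$ holds and row 4 otherwise. For $\Phi\le T^{2/3}$, use row 3 if $\mathsf L^+$ holds and row 8 otherwise.

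The implications in §2.2 show that the cases in Table 3 are exhaustive, and simplifying (1) in each case gives the listed rate. $\square$

### C.2 Proof of Theorem 5

Statement 2 implies statement 1 directly. If $\mathsf G^+$ fails and $\rho_{\mathcal A_T}(0)=o(T)$, Theorem 3(a) gives linear regret at the sublinear budget $C\rho_{\mathcal A_T}(0)$. So statement 1 implies statement 3.

Now assume $\mathsf G^+$. Run `PairRb` with its estimators, with no guarded pairs, and with
$$H=T^{2/3},\qquad\theta=1,\qquad\gamma_t=\frac{\min\{T,\max(H,Z_0,\dots,Z_{t-1})\}}{2T}.$$
This does not use $\Phi$. We have $Q=2H$, $B=0$ and $\sum_t\gamma_t\le H+Z^*$. Deflation requires $I_t\in D_a$, so $U_e\lesssim\Phi$. By Lemma 9, the regret is $\lesssim T^{2/3}+\Phi+\mathbb EZ^*$.

If $\Phi=0$, then $Z=Z^\circ$ and we are done. Otherwise let $J=\sqrt{\Phi T}\le T$. Each increment of $Z$ is at most $VK/\gamma_t\lesssim T^{1/3}$. So when $Z$ first exceeds $J$, if it ever does, it is at most $J+O(T^{1/3})$. Afterwards $\gamma_t\ge J/(2T)$, so all later forgeries together change $Z$ by $O(\Phi T/J)=O(J)$. Therefore
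$$Z^*\lesssim J+T^{1/3}+\max_t|Z^\circ_t|.$$
Taking expectations and using $\Phi\le J$ proves statement 2. $\square$

### C.3 Proof of Theorem 6

**Necessity.** Suppose $\rho(\Phi)\lesssim R^*(T,\Phi)$ for all $\Phi\le T$. A violation of any of the four implications gives a contradiction for large $T$.

- *$\mathsf L$ holds and $\mathsf L^+$ fails.* Then $\rho(0)\lesssim\sqrt T$. Theorem 3(c) gives regret $\gtrsim T^{3/4}$ at a budget $O(\sqrt T)$, where $R^*\lesssim\sqrt T\log T$.
- *$\mathsf M$ holds and $\mathsf M^+$ fails.* For $\Phi_0=T^{2/3}$, we have $\rho(\Phi_0)\lesssim T^{2/3}\log T$. Theorem 3(b) gives regret $\gtrsim T/\log T$ at a budget $O(T^{2/3}\log T)$, where $R^*\lesssim T^{2/3}\log^2T$.
- *$\mathsf G$ holds and $\mathsf G^+$ fails.* Theorem 3(a) gives regret $\gtrsim T$ at a budget $O(T^{2/3})$, where $R^*\lesssim T^{5/6}$.
- *$\mathsf L$ and $\mathsf G^\circ$ hold and $\mathsf L^{++}$ fails.* Theorem 3(d) gives $\rho(T)\gtrsim T^{3/4}$, while $R^*(T,T)\lesssim T^{2/3}$.

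**Sufficiency.** Assume the four implications.

If $\mathsf G$ fails, any algorithm is optimal up to a constant. If $\mathsf G$ holds and $\mathsf M$ fails, use the algorithm of §C.2. If $\mathsf M$ holds and $\mathsf L$ fails, then $\mathsf M^+$ holds. Use row 2 if $\mathsf G^\circ$ holds and row 4 otherwise. If $\mathsf L^\circ$ holds, use row 1. If $\mathsf L$ holds and $\mathsf G^\circ$ fails, use row 3.

In the remaining case, $\mathsf L^{++}$ and $\mathsf G^\circ$ hold, and the target is $\sqrt T+\min(\Phi,T^{2/3})$. Run row 3 with the $\mathsf L^{++}$ estimators. Let $\tau$ be the first round with $Z_\tau>T^{2/3}$, or $T$ if there is none. After round $\tau$, start a fresh copy of row 2.

In the first phase $B=U_e=0$, so Lemma 9 bounds its regret by $O(\sqrt T+\mathbb EZ^*)$. Conditionally on a restart, the second phase costs $O(T^{2/3})$, since Lemma 9 also covers shorter runs. The probability of a restart is at most $\mathbb EZ^*/T^{2/3}$. So the total regret is $O(\sqrt T+\mathbb EZ^*)$.

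As in §C.1, $\mathbb EZ^*\lesssim\sqrt T+\Phi$. The estimators of the first phase are zero outside $N_e$, so by (5) the increments of $Z$ are $O(1)$. Hence also $Z^*\le T^{2/3}+O(1)$. These two bounds give the target. $\square$

### C.4 Proof of Lemma 8

Fix $e$ and a level $j$, and let $\nu$ be the value of $n(e,j)$ after round $\tau$. At most $\min(\nu,\lfloor\Phi\rfloor)$ of the counted rounds are forged, and each forgery lowers the estimate by at most $2V2^j$. Exactly $\min(\nu,\lfloor\Phi\rfloor)$ of them receive compensation $2V2^j$. In all our tunings, a guarded pair has immune components outside $N_e$, so guarded rounds that are not counted have $y_{t,e}=y^\circ_{t,e}$. Summing over $j$ proves the first claim.

In a compensated round, (5) gives
$$w_{t,e}\beta_{t,e}\le4Vw_{t,e}\max(1,s_{t,e})\le24VK.$$
There are at most $\Phi$ such rounds per pair and level, and at most $2+\log_2S$ levels. $\square$

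### C.5 Proof of Lemma 9

Let $\mathbb E_t$ denote expectation given everything before $I_t$ is drawn. For $e=(a,b)$, Definition 1 gives
$$\mathbb E_ty^\circ_{t,e}=\pi_{t,a}d_e(x_t).\tag{10}$$

Let $\chi_{t,e}$ indicate that the function $f^{t,e}_{I_t}$ is not identically zero. Then
$$\mathbb E_t\sum_ew_{t,e}s_{t,e}^2\chi_{t,e}=\sum_{e=(a,b)}\ \sum_{c:f^{t,e}_c\not\equiv0}\frac{w_{t,e}\pi_{t,a}^2}{p_{t,c}}\lesssim1+\frac{\theta T}H.\tag{11}$$
Indeed, a term with $c\in N_e$ is at most $6K$ by (4). A term with $c\notin N_e$ occurs only if $w_{t,e}\le\theta$, and is then at most $\theta K/\gamma_t$. The attacker's current move does not enter (11).

By (2) and (10), $Z^\circ$ is a martingale. By Jensen's inequality and (11), $\mathbb E(Z^\circ_T)^2\lesssim T+\theta T^2/H\le HQ\le Q^2$. Doob's inequality gives the first claim.

For the second claim, note that
$$|y_{t,e}|,\ \beta_{t,e}\le5V\max(1,s_{t,e})\le10VKT/H\le1/\eta,$$
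where the last step uses $H^2\ge T$. Using $\exp(v)\le1+v+v^2$ for $|v|\le1$, the standard exponential-weights argument [2] gives, on every run and for every $e$,
$$\sum_{t\le\tau}y_{t,e}\le\frac{\log|E|}\eta+Z_\tau+\eta\sum_{t\le\tau}\sum_{e'}w_{t,e'}y_{t,e'}^2.$$
We also have $\eta y_{t,e}^2\le2\eta V^2s_{t,e}^2\chi_{t,e}+2\beta_{t,e}$. Together with (11) and the definition of $U_e$, this yields
$$\mathbb E\sum_{t\le\tau}y^\circ_{t,e}\lesssim H+\frac TH\Big(1+\frac{\theta T}H\Big)+\mathbb E[Z^*+B+U_e]\lesssim Q+\mathbb E[Z^*+B+U_e].\tag{12}$$

Finally, (4), Lemma 1(i) and (10) give
$$\mathbb E_t\big[r_k(x_t)-r_{I_t}(x_t)\big]\le\gamma_t+\sum_{a\in P}\pi_{t,a}(r_k-r_a)(x_t)\le\gamma_t+\sum_e\mu^k_e\,\mathbb E_ty^\circ_{t,e}.$$
The event $\{t\le\tau\}$ is determined before round $t$, and the $\mu_e^k$ are nonnegative constants. Summing over $t\le\tau$ and applying (12) completes the proof. $\square$
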